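# Sharp limits for the convergence of the nearest neighbor density estimator and its discriminant function

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let an observation in $R^p$ come from one of two groups $\Pi_1,\Pi_2$, with prior probabilities $q_1,q_2>0$ and densities $f_1,f_2$. Assigning a member of $\Pi_i$ to the other group $\Pi_j$ costs $C(j|i)>0$. The expected cost of misclassification (ECM) takes its least value $R^*$ when $x$ is classified by the sign of the discriminant function

$$D(x)=C(2|1)q_1f_1(x)-C(1|2)q_2f_2(x).$$

If the sign of an estimator $D_n$ is used instead, the resulting ECM $L_n$ satisfies, for every measurable set $B$,

$$0\le L_n-R^*\le\int_B|D_n-D|\,dx+\int_{B^c}|D|\,dx. \tag{1.1}$$

Wolverton and Wagner [11] formed $D_n$ from kernel estimators. Li [6] formed it from nearest neighbor density estimators. For square integrable densities, Li proved that $\int(D_n-D)^2\to0$ a.s., and hence $L_n\to R^*$ a.s., when the number $k_n$ of neighbors satisfies $k_n/n\to0$ and $k_n/\log n\to\infty$.

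These assumptions come from a theorem of Y. Zhao [13], which we quote from [6, Lemma 3.2]. For $r\ge2$, the estimator of a density $f$ converges a.s. in $L^r$ if $f\in L^r$, $k_n/n\to0$ and $k_n/\log n\to\infty$. The converse gives the first two conditions, but only $k_n\to\infty$ in place of the third.

The same logarithmic condition occurs in the theorem of Devroye and Wagner [5] on uniformly continuous densities, and the pointwise strong laws assume $k_n/\log\log n\to\infty$ (see [1], [8]). Error rates for smooth densities are given by P. Zhao and Lai [12]. For kernel estimators in $L^1$, Devroye [2] proved that weak, strong and complete convergence are equivalent. We know of no result that closes the gap in Y. Zhao's theorem.

In this paper we determine how far the two assumptions can be weakened. Let $1<r<\infty$, $k_n\to\infty$ and $k_n/n\to0$. For every density in $L^r$ we prove a lower bound for the probability of an $L^r$ error exceeding $\varepsilon$, and a matching upper bound on the logarithmic scale. For nondecreasing $k_n$, these probabilities are summable for all densities in $L^r$ if and only if $\liminf k_n/\log n>0$. Nevertheless, almost sure convergence needs no further growth condition, which closes the gap. Finally, for the first integral in (1.1), square integrability can be lowered to $\int f_i\log^+f_i<\infty$, and an example shows that no weaker integrability condition suffices.

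## 2. Main Results

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $R^p$, and put $\mu(A)=\int_Af$. We write $|A|$ for volume, $S_{x,a}$ for the open Euclidean ball with center $x$ and radius $a$, and $\|\cdot\|_r$ for the norm of $L^r(R^p)$. Throughout, $1<r<\infty$ and $r'=r/(r-1)$.

**Definition** (Loftsgaarden and Quesenberry [7]). For $1\le k\le n$, let $a_{n,k}(x)$ be the $k$-th smallest of the distances from $x$ to $X_1,\dots,X_n$, and put

$$\hat f_{n,k}(x)=\frac{k/n}{|S_{x,a_{n,k}(x)}|}. \tag{2.1}$$

For integers $1\le k_n\le n$ we write $\hat f_n=\hat f_{n,k_n}$. Our basic condition is

$$k_n\to\infty,\qquad k_n/n\to0. \tag{2.2}$$

The probability of a large error is governed by the concentration function of $f$. Put

$$\omega(v)=\sup\{\mu(S):S\text{ a ball},\ |S|=v\},\qquad \tau_n=\frac n{k_n}\,\omega\big((k_n/n)^{r'}\big).$$

**THEOREM 1.** *Suppose that $f\in L^r$ and that (2.2) holds. Then $\tau_n\to0$, and for every $\varepsilon>0$,*

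$$\lim_{n\to\infty}\frac{\log P(\|\hat f_n-f\|_r>\varepsilon)}{k_n\log\tau_n}=1. \tag{2.3}$$

*In particular, every density in $L^r$ satisfies*

$$P(\|\hat f_n-f\|_r>\varepsilon)\ge\exp\Big\{-(1+o(1))\frac{k_n}{r-1}\log\frac n{k_n}\Big\}, \tag{2.4}$$

*with equality when $f$ is bounded.*

Thus no smoothness assumption can make this probability exponentially small in $n$. We say that $\hat f_n$ converges *completely* in $L^r$ if $\sum_nP(\|\hat f_n-f\|_r>\varepsilon)<\infty$ for every $\varepsilon>0$.

**THEOREM 2.** *Let $k_n$ be nondecreasing and satisfy (2.2).*

(i) *Complete convergence in $L^r$ holds for every density in $L^r$ if and only if $\liminf k_n/\log n>0$.*

(ii) *Let $\alpha>0$ and $\ell=\liminf k_n\log\log n/\log n$. Complete convergence in $L^r$ holds for every density with $\int f^r\log^\alpha(e+f)<\infty$ if $\ell>r/\alpha$, and fails for some such density if $\ell<r/\alpha$.*

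*The counterexamples have compact support, and their series diverge for every $\varepsilon>0$.*

In these examples, if a fresh sample is drawn for each $n$, the second Borel–Cantelli lemma gives $\limsup\|\hat f_n-f\|_r=\infty$ a.s. A single growing sample behaves differently.

**THEOREM 3.** (i) *There is a constant $C=C(p,r)$ such that, for every density $f$,*

$$E\sup_{n,k:\ n\ge k>r}\int\hat f_{n,k}^{\,r}\,dx\le C\int f^r\,dx. \tag{2.5}$$

*The range of $k$ is best possible: if $k\le r$, then $E\int\hat f_{n,k}^{\,r}=\infty$ for every $f$ and every $n\ge k$.*

(ii) *For any density $f$ and any sequence $k_n$, the following are equivalent:*

- (a) *$\|\hat f_n-f\|_r\to0$ a.s.;*
- (b) *$\|\hat f_n-f\|_r\to0$ in probability;*
- (c) *$f\in L^r$ and (2.2) holds.*

(iii) *If $f\in L^r$ and two sequences $k_n\le k_n'$ both satisfy (2.2), then*

$$\max_{k_n\le k\le k_n'}\|\hat f_{n,k}-f\|_r\to0\qquad a.s.$$

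Part (iii) allows $k$ to be chosen from the data. In (ii), the implication we claim as new is (c)⇒(a).

Since $\int\hat f_n=\infty$, convergence in $L^1$ can only be local. We call $f$ a *rearrangement* of $g$ if $|\{f>t\}|=|\{g>t\}|$ for all $t>0$.

**THEOREM 4.** *Let $k_n$ satisfy (2.2).*

(i) *If $\int f\log^+f<\infty$, then $\int_B|\hat f_n-f|\to0$ a.s. for every set $B$ of finite volume.*

(ii) *Every density $g$ with $\int g\log^+g=\infty$ has a rearrangement $f$, depending on the sequence $k_n$, for which*

$$\limsup_{n\to\infty}\int_{[0,1]^p}|\hat f_n-f|\,dx=\infty\qquad a.s.$$

Devroye and Györfi [3] used the class $L\log L$ and the maximal function to prove a strong law for the nearest neighbor entropy estimator with bounded support. Part (ii) is an analogue, for the estimator (2.1), of Stein's characterization of this class [9].

We return to the two groups. Suppose that $n_i$ of $n$ i.i.d. labelled observations come from $\Pi_i$. Let $\hat f^{(i)}_j$ be the estimator computed with $k_j$ neighbors from the first $j$ observations of $\Pi_i$, with $\hat f_0^{(i)}=0$. The discriminant function of [6] is

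$$D_n=C(2|1)\frac{n_1}n\hat f^{(1)}_{n_1}-C(1|2)\frac{n_2}n\hat f^{(2)}_{n_2}.$$

**COROLLARY.** *Let $k_n$ be nondecreasing and satisfy (2.2).*

(i) *If $f_1,f_2\in L^2$, then $\int(D_n-D)^2\to0$ a.s. The convergence is complete for all such pairs if and only if $\liminf k_n/\log n>0$.*

(ii) *If $\int f_i\log^+f_i<\infty$ for $i=1,2$, then $\int_B|D_n-D|\to0$ a.s. for every bounded $B$. If $f_1$ is the density of Theorem 4(ii) and $f_2$ is bounded, then $\limsup\int_{[0,1]^p}|D_n-D|=\infty$ a.s.*

## 3. The Proofs of the Theorems

We write $m=k/n$. The letters $c,C$ denote positive constants that do not depend on $n$, $k$ or the level $t$. Let $\bar f_{n,v}(x)$ be the number of $X_1,\dots,X_n$ in the open ball of volume $v$ centered at $x$, divided by $nv$. We need two known results.

**LEMMA 3.1** (Devroye [2]). *Let $f$ be any density, $v_n\to0$ and $nv_n\to\infty$. For each $\varepsilon>0$ there is $c>0$ such that $P(\|\bar f_{n,v_n}-f\|_1>\varepsilon)\le e^{-cn}$ for all large $n$.*

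**LEMMA 3.2** (Hardy, Littlewood and Wiener; see [10, Chapter I]). *Let $Mf(x)$ be the supremum of $\mu(Q)/|Q|$ over axis-parallel cubes $Q$ containing $x$. Then*

$$|\{Mf>t\}|\le\frac{C(p)}t\int_{\{f>t/2\}}f,\qquad \|Mf\|_r\le C(p,r)\|f\|_r.$$

The passage between nearest neighbor and window estimators is an idea of Moore and Yackel [8]. We use it in the exact form

$$\hat f_{n,k}(x)>t\iff\bar f_{n,m/t}(x)\ge t. \tag{3.1}$$

Both sides say that the open ball of volume $m/t$ about $x$ contains at least $k$ observations. Since $\int\bar f_{n,v}=1$, we always have

$$|\{\hat f_{n,k}>t\}|\le1/t. \tag{3.2}$$

**LEMMA 3.3.** *Let $f$ be any density, and let $k_n\le k_n'$ both satisfy (2.2). For $T,\varepsilon>0$ there is $c>0$ such that, for all large $n$,*

$$P\Big(\max_{k_n\le k\le k_n'}\|\hat f_{n,k}\wedge T-f\wedge T\|_r>\varepsilon\Big)\le e^{-cn}.$$

*Proof.* Put $h=|\hat f_{n,k}\wedge T-f\wedge T|$. Fix $\gamma>0$, and let $\Gamma$ be the set of multiples of $\gamma$ in $(0,T]$. If $h(x)>2\gamma$, some $t\in\Gamma$ satisfies

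$$f(x)+\gamma\le t<\hat f_{n,k}(x)\qquad\text{or}\qquad \hat f_{n,k}(x)\le t\le f(x)-\gamma.$$

In either case $|\bar f_{n,m/t}(x)-f(x)|\ge\gamma$, by (3.1). Also $h\le T$, and $|\{h>t\}|\le2/t$ for all $t>0$ by (3.2). Hence

$$\int h^r\le2r'(2\gamma)^{r-1}+\frac{T^r}\gamma\sum_{t\in\Gamma}\|\bar f_{n,m/t}-f\|_1.$$

Choose $\gamma$ so that the first term is below $\varepsilon^r/2$. For each $t\in\Gamma$, Lemma 3.1 bounds the deviation probability of the corresponding summand uniformly in $k\in[k_n,k_n']$, because it applies to the sequence of values of $k$ that maximize this probability. A union bound over $t$ and at most $n$ values of $k$ finishes the proof. ∎

It remains to control the high levels of the estimator. Put

$$b=4^p/|S_{0,1}|,\qquad F=e^3b\,Mf,\qquad G_s(t)=\int\min\{1,F/t\}^s\,dx\quad(s>1).$$

The function $G_s$ is positive and nonincreasing, it is finite by Lemma 3.2, and $|\{F>t\}|\le G_s(t)$. Fubini's theorem and Lemma 3.2 give

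$$\int_0^\infty t^{r-1}G_s(t)\,dt=\frac s{r(s-r)}\int F^r\le C\int f^r\qquad(s>r), \tag{3.3}$$

$$\int_1^\infty G_2(t)\,dt=\int(F\wedge1)^2+2\int(F-1)_+<\infty\qquad\text{if }\int f\log^+f<\infty. \tag{3.4}$$

Given $n,k,t$, let $\rho$ be the radius of a ball of volume $m/t$. For each $\sigma\in\{0,1\}^p$ consider the grid of cubes

$$2\rho\sigma+4\rho z+[0,4\rho)^p,\qquad z\in\mathbb Z^p.$$

These cubes have volume $u=bm/t$. Every open ball of radius $\rho$ lies in a cube of one of the $2^p$ grids.

Call a cube $Q$ *full* if it contains at least $k$ of $X_1,\dots,X_n$, and *light* if $z_Q:=e^3\mu(Q)/m\le1$. Let $N_\sigma$ be the number of cubes of grid $\sigma$ that are both full and light.

**LEMMA 3.4.** *We have*

$$|\{\hat f_{n,k}>t\}|\le|\{F>t\}|+u\sum_\sigma N_\sigma. \tag{3.5}$$

*If $k\ge s>1$ and $y=G_s(t)/u$, then*

$$EN_\sigma\le e^{-2k}y^{k/s},\qquad Ee^{kN_\sigma}\le e^y. \tag{3.6}$$

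*Proof.* By the definition of $F$, we have $F/t\ge z_Q$ on $Q$. If $\hat f_{n,k}(x)>t$, then $x$ lies in a full cube. Either that cube is light or $F(x)>t$. This proves (3.5).

Now fix a grid, and let sums and products run over its light cubes. Then $\sum z_Q^s\le y$. Put

$$\pi_Q=\binom nk\mu(Q)^k\le(e\mu(Q)/m)^k=e^{-2k}z_Q^k.$$

Since $z_Q\le1$ and $k\ge s$,

$$\sum\pi_Q\le e^{-2k}\min\{y,\,y^{k/s}\}.$$

If distinct cubes $Q_1,\dots,Q_j$ are all full, they contain disjoint sets of $k$ observations. A union bound over these sets shows that this has probability at most $\pi_{Q_1}\cdots\pi_{Q_j}$. The case $j=1$ gives the first bound in (3.6). Expanding the product below gives the second:

$$Ee^{kN_\sigma}=E\prod\big(1+(e^k-1)I_{\{Q\text{ full}\}}\big)\le\prod(1+e^k\pi_Q)\le e^y.\qquad∎$$

The next lemma replaces the Borel–Cantelli argument, which Theorem 2 rules out.

**LEMMA 3.5.** *For $s>1$ put $\Lambda_s(t)=\sup_{n\ge k>s}|\{\hat f_{n,k}>t\}|$. Then, for every density and every $t>0$,*

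$$E\Lambda_s(2t)\le C(p,s)\,G_s(t).$$

*Proof.* If $n\le n'<2n$, then $\hat f_{n,k}\le2\hat f_{n',k}$. Write $G=G_s(t)$. By (3.5), it suffices to prove $E\sup uN_\sigma\le CG$ for each $\sigma$, where the supremum is over $k>s$ and powers of two $n\ge k$. For fixed $k$, the number $y=G/u$ doubles when $n$ doubles.

For the pairs $(n,k)$ with $y<1$, (3.6) gives

$$E(uN_\sigma)\le Ge^{-2k}y^\beta,\qquad\beta=(\lfloor s\rfloor+1)/s-1>0.$$

These bounds have sum at most $CG$.

For the pairs with $y\ge1$, and for $\lambda\ge1$, (3.6) and $k\ge2$ give

$$P(uN_\sigma>\lambda G)\le e^{y-k\lambda y}\le e^{-k\lambda y/2}.$$

Hence $E(uN_\sigma-G)_+\le Ge^{-ky/2}$, and these bounds also have sum at most $CG$. The lemma follows from

$$\sup uN_\sigma\le G+\sum_{y<1}uN_\sigma+\sum_{y\ge1}(uN_\sigma-G)_+.\qquad∎$$

The lower bounds in Theorems 1 and 2 come from a single cluster of observations.

**LEMMA 3.6.** *If a ball $S$ satisfies $\mu(S)\ge\beta m$, where $0<\beta\le1/2$, then*

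$$P\big(\|\hat f_{n,k}\|_r\ge2^{-p}m|S|^{-1/r'}\big)\ge(\beta/e)^k.$$

*Proof.* If $S$ contains at least $k$ observations, then $\hat f_{n,k}\ge m/(2^p|S|)$ on $S$, which gives the stated norm. By comparison with a binomial variable with parameters $n$ and $\beta m$, this happens with probability at least

$$\binom nk(\beta m)^k(1-\beta m)^n\ge\beta^ke^{-2\beta k}\ge(\beta/e)^k.\qquad∎$$

**The proof of Theorem 1.** Write $k=k_n$ and $\tau=\tau_n$. By Hölder's inequality,

$$\tau\le\sup_{|S|=m^{r'}}\Big(\int_Sf^r\Big)^{1/r}\longrightarrow0.$$

A ball or cube $A$ of volume $\lambda v$, with $\lambda\ge1$, is covered by at most $C\lambda$ balls of volume $v$. Hence

$$\mu(A)\le C\lambda\,\omega(v). \tag{3.7}$$

In particular $\omega(v)\ge cv$ for $v\le1$, so that

$$\tau\ge c\,m^{1/(r-1)},\qquad k\log(1/\tau)=o(n). \tag{3.8}$$

For bounded $f$ we also have $\tau\le\|f\|_\infty m^{1/(r-1)}$. Thus the assertions about (2.4) follow from (2.3).

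*Lower bound.* Fix $\delta\in(0,1)$ with $2^{-p}\delta^{-1/r'}>\|f\|_r+\varepsilon$. By (3.7), some ball of volume $\delta m^{r'}$ has mass at least $c\delta\tau m$. For large $n$, Lemma 3.6 gives

$$P(\|\hat f_n-f\|_r>\varepsilon)\ge(c\delta\tau/e)^k=\tau^{(1+o(1))k}.$$

*Upper bound.* For every $T>0$,

$$\|\hat f_n-f\|_r\le\|\hat f_n\wedge T-f\wedge T\|_r+\|(f-T)_+\|_r+\|(\hat f_n-T)_+\|_r. \tag{3.9}$$

Fix $\gamma\in(0,1)$ and put $t^*=\tau^\gamma m^{-1/(r-1)}$. By (3.8), $t^*\to\infty$.

We first treat the levels above $t^*$. The cubes belonging to level $t^*$ have volume $u=b\tau^{-\gamma}m^{r'}$. By (3.7) and Hölder's inequality, the cubes of all $2^p$ grids satisfy

$$\max_Q\frac{\mu(Q)}m\le C\tau^{1-\gamma},\qquad\sum_Q\Big(\frac{\mu(Q)}m\Big)^r\le\frac{2^pu^{r-1}}{m^r}\int f^r\le C\tau^{-\gamma(r-1)}.$$

If $\sup\hat f_n>t^*$, one of these cubes is full. Since $k\to\infty$ and $\tau\to0$,

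$$P(\sup\hat f_n>t^*)\le\sum_Q\Big(\frac{e\mu(Q)}m\Big)^k\le C^k\tau^{(1-\gamma)(k-r)-\gamma(r-1)}=\tau^{(1-\gamma+o(1))k}. \tag{3.10}$$

Next let $j\ge0$ run over the indices for which $t_j=2^jT\le t^*$. Let $u_j$ and $N_{\sigma,j}$ belong to level $t_j$, and put

$$w_j=t_j^ru_j=bmt_j^{r-1},\qquad W=\sum_jw_j\le C\tau^{\gamma(r-1)}.$$

On the event $\sup\hat f_n\le t^*$, (3.5) gives

$$\|(\hat f_n-T)_+\|_r^r\le\sum_j(2t_j)^r|\{\hat f_n>t_j\}|\le C(r)\int_{\{F>T\}}F^r+2^r\sum_\sigma\sum_jw_jN_{\sigma,j}. \tag{3.11}$$

Take $s=2r$ and $n$ so large that $k\ge s$. By (3.3) and the monotonicity of $G_s$, the sum $\sum_jt_j^rG_s(t_j)$ is at most a constant $K$ independent of $n$. Hölder's inequality with exponents $W/w_j$, followed by (3.6), gives

$$E\exp\Big(\frac kW\sum_jw_jN_{\sigma,j}\Big)\le\prod_j\big(Ee^{kN_{\sigma,j}}\big)^{w_j/W}\le e^{K/W}.$$

Consequently, for each fixed $\eta>0$ and all large $n$,

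$$P\Big(\sum_jw_jN_{\sigma,j}>\eta\Big)\le e^{-(k\eta-K)/W}\le\exp\big(-ck\tau^{-\gamma(r-1)}\big)\le\tau^k. \tag{3.12}$$

Choose $T$ large and $\eta$ small, so that

$$\|(f-T)_+\|_r\le\varepsilon/3,\qquad C(r)\int_{\{F>T\}}F^r+2^{r+p}\eta\le(\varepsilon/3)^r.$$

By Lemma 3.3 and (3.8), the first term on the right of (3.9) exceeds $\varepsilon/3$ with probability at most $e^{-cn}\le\tau^k$ for large $n$. Combining (3.9)–(3.12), we obtain

$$P(\|\hat f_n-f\|_r>\varepsilon)\le\tau^{(1-\gamma+o(1))k}+(2^p+1)\tau^k.$$

Since $\gamma$ is arbitrary, (2.3) follows. ∎

**The proof of Theorem 2.** If $\liminf k_n/\log n>0$, then (2.3) and $\tau_n\to0$ show that the probabilities are eventually below $n^{-2}$.

Under the moment condition in (ii), split $f$ at the level $t=v^{-1/(2r)}$. For small $v$,

$$\omega(v)\le vt+v^{1/r'}\Big(\int_{\{f>t\}}f^r\Big)^{1/r}\le Cv^{1/r'}\big(\log(1/v)\big)^{-\alpha/r}.$$

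Thus $\tau_n\le C(\log(n/k_n))^{-\alpha/r}$. If $\ell>r/\alpha$, then (2.3) bounds the probabilities, for large $n$, by $n^{-1-c}$ when $k_n\le\sqrt n$ and by $e^{-\sqrt n}$ otherwise. This proves the positive assertions.

We construct both counterexamples together, taking $\alpha=0$ in case (i). In either case there is a subsequence along which $k_n/\log n\to0$ and $(\alpha/r)k_n\log\log n/\log n$ has a limit smaller than 1. Hence, for a fixed $\delta>0$, we can choose integers $3\le n(1)<n(2)<\cdots$, growing as fast as we please, such that

$$k_{n(j)}\le\log n(j),\qquad(\beta_j/e)^{k_{n(j)}}\ge n(j)^{\delta-1},\qquad\text{where }\beta_j=\frac{(\log n(j))^{-\alpha/r}}{j\,2^{j+1}}.$$

Since $k_n$ is nondecreasing, it has a constant value $\kappa_j\le k_{n(j)}$ on some set $I_j$ of at least $n(j)/(2\log n(j))$ integers in $(n(j)/2,n(j)]$. Put $m_j=\kappa_j/n(j)$.

Take disjoint balls $S_j$ of volumes $v_j=(m_j/j)^{r'}$. If $n(j)$ grows fast enough, they can be placed in a bounded set. Define

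$$f=2^{-j}(\log n(j))^{-\alpha/r}v_j^{-1/r}\qquad\text{on }S_j.$$

Then $\mu(S_j)=2\beta_jm_j<2^{-j}$. We spread the remaining mass uniformly on one more ball, disjoint from the others. On $S_j$ we have $f\le n(j)^{2/(r-1)}$, so

$$\int_{S_j}f^r\log^\alpha(e+f)\le C2^{-jr}.$$

Thus $f$ belongs to the required class.

For $n\in I_j$ we have $m_j\le k_n/n\le2m_j$. Lemma 3.6 therefore gives

$$\sum_{n\in I_j}P\big(\|\hat f_n\|_r\ge2^{-p}j\big)\ge\frac{n(j)^\delta}{2\log n(j)}\longrightarrow\infty.$$

So $\sum_nP(\|\hat f_n-f\|_r>\varepsilon)=\infty$ for every $\varepsilon>0$. ∎

**The proof of Theorem 3.** Choose $s$ with $r<s<\lfloor r\rfloor+1$, so that every integer $k>r$ exceeds $s$. Lemma 3.5 and (3.3) give

$$E\int_0^\infty rt^{r-1}\Lambda_s(t)\,dt\le C(p,r)\int f^r, \tag{3.13}$$

which implies (2.5). On the other hand, fix $n\ge k$ and a Lebesgue point $x$ with $f(x)>0$. The event that $X_1,\dots,X_k$ all fall in the ball of volume $m/t$ about $x$ shows that

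$$\liminf_{t\to\infty}t^kP(\hat f_{n,k}(x)>t)>0.$$

Hence $E\hat f_{n,k}(x)^r=\infty$ when $k\le r$. This proves (i).

For (iii), apply (3.9) to each $\hat f_{n,k}$. By Lemma 3.3, almost surely for every positive integer $T$,

$$\limsup_n\max_{k_n\le k\le k_n'}\|\hat f_{n,k}-f\|_r\le\|(f-T)_+\|_r+\Big(\int_T^\infty rt^{r-1}\Lambda_s(t)\,dt\Big)^{1/r}.$$

By (3.13), the right side tends to 0 a.s. as $T\to\infty$. This proves (iii), and with it (c)⇒(a).

Since (a)⇒(b) is clear, it remains to prove (b)⇒(c). Assume (b), and choose $t>0$ and a bounded set $A$ of positive volume on which $f\ge t$.

Suppose that $k_n$ equals a constant $k$ along a subsequence. At a Lebesgue point $x\in A$, the number of observations in the ball of volume $k/(2nf(x))$ about $x$ is asymptotically Poisson with mean $k/2$. So $P(\hat f_n(x)>2f(x))$ has a positive limit along the subsequence. Hence the bounded random variable $|A\cap\{|\hat f_n-f|>t\}|$ does not tend to 0 in mean, contradicting (b). Therefore $k_n\to\infty$.

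For $k_n\ge2$, the function $\hat f_n$ is a.s. bounded and is $O(\|x\|^{-p})$ at infinity. It belongs to $L^r$, and (b) then gives $f\in L^r$.

Finally, with probability tending to 1, some $x_0\in A$ has $\hat f_n(x_0)>t/2$. On this event $a_{n,k_n}(x)\le\|x\|+C$ for all $x$. If $k_n/n$ were bounded away from 0 along a subsequence, (b) would force $f(x)\ge c(\|x\|+C)^{-p}$ a.e. This contradicts $\int f=1$. ∎

**The proof of Theorem 4.** (i) For $k_n>2$,

$$\int_B|\hat f_n-f|\le|B|^{1/2}\|\hat f_n\wedge T-f\wedge T\|_2+\int(f-T)_++\int_T^\infty\Lambda_2(t)\,dt.$$

The first term tends to 0 a.s. by Lemma 3.3. By Lemma 3.5 and (3.4), $\int_2^\infty\Lambda_2(t)\,dt<\infty$ a.s. Now let $T\to\infty$ through the integers.

(ii) For $l\ge1$ put $E_l=\{2^l<g\le2^{l+1}\}$ and $d_l=2^l|E_l|$. Then $\sum d_l\le1$ and $\sum ld_l=\infty$. Take disjoint cubes $U_1,U_2,\dots$ in $[0,1]^p$. Choose disjoint finite sets $A_j$ of indices such that

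$$d_l>0\ \text{ and }\ 2^{l/2}\ge4b/|U_j|\quad(l\in A_j),\qquad\sum_{l\in A_j}ld_l\ge j.$$

Then choose increasing integers $n(j)$ such that $k_{n(j)}/n(j)\le d_l/2$ for all $l\in A_j$.

Fix $j$ and write $n=n(j)$, $k=k_n$, $m=k/n$. For $l\in A_j$ put $\nu_l=\lfloor d_l/(2m)\rfloor$, so that

$$\frac{d_l}{4m}\le\nu_l\le\frac{d_l}{2m},\qquad\nu:=\sum_{l\in A_j}\nu_l\le\frac1m.$$

Dividing $U_j$ into $\lceil\nu^{1/p}\rceil^p\le2^p/m$ equal cubes, we find in it $\nu$ disjoint balls of volume $V=m|U_j|/b$. Assign $\nu_l$ of them to the index $l$. In each of these, take a concentric ball, its *core*, of volume $v_l=|E_l|/\nu_l$. This is possible because $v_l\le4m2^{-l}$, which gives $V/v_l\ge2^{l/2}$.

The cores of index $l$ have total volume $|E_l|$. On their union, define $f$ to have the same distribution as $g$ has on $E_l$. Do this for all $j$ and all $l\in A_j$. Move the unused part of $g$ off $[0,1]^p$ by translating the half-space $\{x_1\ge0\}$ two units in the first coordinate, and set $f=0$ elsewhere. Then $f$ is a rearrangement of $g$.

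Each core in $U_j$ has mass at least $2^lv_l\ge2m$. By Chernoff's bound, it contains fewer than $k$ observations with probability at most $e^{-k/4}$. If a core with center $x_0$ contains at least $k$ observations, then $a_{n,k}(x)\le2\|x-x_0\|$ for every $x$ outside it. The integral of $\hat f_n$ over the surrounding ball is then at least

$$2^{-p}m\int_{v_l}^V\frac{dv}v\ge2^{-p-1}ml\log2.$$

Summed over all cores in $U_j$, these lower bounds total at least $2^{-p-3}j\log2$. By Markov's inequality, the cores with fewer than $k$ observations account for more than half of the total with probability at most $2e^{-k/4}$. Hence $\int_{[0,1]^p}\hat f_{n(j)}\to\infty$ in probability, and so a.s. along a subsequence. Since $\int f=1$, (ii) follows. ∎

**The proof of the Corollary.** The observations of the two groups, in order of appearance, form two independent i.i.d. sequences, independent of the labels. Almost surely $n_i/n\to q_i$, and $n_i$ passes through every positive integer. All the almost sure statements therefore follow from Theorems 3 and 4.

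If $\liminf k_n/\log n>0$, the bound $n^{-2}$ from the proof of Theorem 2, together with Hoeffding's inequality for $n_i/n$, gives $P(\|D_n-D\|_2>\varepsilon)=O(n^{-2})$.

Otherwise, take $f_1$ from Theorem 2(i) with $r=2$, and let $f_2$ be bounded. Choose $K_2$ and $j_0$ such that $P(\|\hat f_j^{(2)}\|_2\le K_2)\ge1/2$ for $j\ge j_0$. Choose $K_1$ with

$$C(2|1)q_1K_1/2>C(1|2)K_2+\|D\|_2+1.$$

Put $P_j=P(\|\hat f_j^{(1)}\|_2>K_1)$, so that $\sum P_j=\infty$. Given the event $H_{n,j}=\{n_1=j\ge q_1n/2,\ n_2\ge j_0\}$, we have $\|D_n-D\|_2>1$ with probability at least $P_j/2$. The law of large numbers, applied at the time of the $j$-th observation from $\Pi_1$, gives $\sum_nP(H_{n,j})\ge1/2$ for large $j$. Hence $\sum_nP(\|D_n-D\|_2>1)=\infty$. ∎

Our lower bounds concern the size of $D_n-D$, through which (1.1) is applied in [6], and not the sign of $D_n$. Indeed, Lemma 3.3 and (3.2) show that under (2.2), almost surely, $D_n\to D$ in measure for arbitrary densities. Dominated convergence then gives

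$$0\le L_n-R^*\le\int|D|\,I_{\{|D_n-D|\ge|D|\}}\,dx\longrightarrow0\qquad a.s.,$$

as is known for the nearest neighbor voting rule [4, Theorem 11.1]. So the convergence of the ECM needs neither the logarithmic condition nor square integrability, while the Corollary gives the exact limits for the discriminant function.
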